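\documentclass[aps,physrev,onecolumn,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{The Adiabatic Theorem for Score Hamiltonians: A Proof by One Monotone Quantity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the adiabatic theorem of Halmos and Hanin for Fokker--Planck equations with time-varying potentials. When a bounded observable is evolved by the backward Kolmogorov equation, its equilibrium mean plus an explicit multiple of its standard deviation is monotone in time. Comparing the two endpoints gives the theorem with its original constants. The argument needs no a priori regularity or decay of the sampling law, and it covers non-conservative scores after a change in one definition.
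\end{abstract}

\maketitle

\section{Introduction}

Score-based generative models can sample a target distribution by running Langevin dynamics while its equilibrium $\rho_t$ is slowly deformed from a simple reference into the target \cite{SongErmon,Song2021}. The law $\mu$ of the sampler lags behind this moving equilibrium. Halmos and Hanin \cite{HH} bounded the lag in $\chi^2$ divergence by interpreting the dynamics as adiabatic transport for a family of Schr\"odinger operators, the Score Hamiltonians.

Their proof follows the density forward in time. It derives an equation for $\mu/\sqrt{\rho_t}$ with a moving-frame gauge term, splits the solution into a ground state and a remainder, estimates the resulting cross terms, and applies Gr\"onwall's inequality with a forcing term. Forward $L^2$ estimates for annealing go back to Holley and Stroock \cite{HS}, and a discrete-time tracking theorem of this kind appears in \cite{Costa}. On $\R^d$ the method differentiates a divergence that is not yet known to be finite. The revised version of \cite{HH} therefore assumes the necessary regularity and decay; see \cite{Habring} for the corresponding issue for relative entropy.

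In this article we argue on the dual side and follow one bounded observable backward in time. This has three advantages.
\begin{enumerate}
\item The proof concerns two numbers, the mean $m$ and standard deviation $\sigma$ of the observable. One chain rule gives both derivatives, and the theorem is the monotonicity of $m+R\sigma$, where $R$ is the bound to be proved. There are no moving-frame equation, cross terms or memory integral to handle.
\item The law $\mu$ enters only at the initial and final times. Finiteness of the $\chi^2$ divergence is part of the conclusion.
\item A non-conservative drift only changes one coefficient in the chain rule. The extension to such drifts, which takes a second and longer operator computation in \cite{HH}, follows from the same proof.
\end{enumerate}

\section{Main Results}

Let $(\rho_t)_{0\le t\le T}$ be positive probability densities on $\R^d$, with $\rho$ and $\nabla\rho$ continuously differentiable in $(t,x)$, and let $S_t=\nabla\log\rho_t$. An annealing schedule is a nondecreasing $C^1$ function $t_\tau=t(\tau)$ with $t_0=0$. We write $\mu_\tau$ for the law of the diffusion
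\begin{equation}\label{eq:sde}
dx_\tau=S_{t_\tau}(x_\tau)\,d\tau+\sqrt2\,dW_\tau ,
\end{equation}
so that $\partial_\tau\mu_\tau=\nabla^2\mu_\tau-\nabla\cdot(\mu_\tau S_{t_\tau})$. The Score Hamiltonian
\begin{equation}\label{eq:H}
\Hh_t=-\nabla^2+\tfrac12\nabla\cdot S_t+\tfrac14|S_t|^2
\end{equation}
acts on $L^2(dx)$ and has the zero-energy ground state $\sqrt{\rho_t}$. Throughout, $\langle w,\Hh_tw\rangle$ denotes its quadratic form.

\subsection{Adiabatic Theorem for Fokker--Planck Equations}

Put $\chi^2(\mu\|\rho)=\int(\mu/\rho-1)^2\rho\,dx$ and $M_{t,-}=\max\{0,-\frac12\partial_t\log\rho_t\}$.

\begin{theorem}[Halmos and Hanin {\cite[Thm.~II.1]{HH}}]\label{thm:main}
For every $t$, let $\Hh_t$ be self-adjoint with spectral gap $\Delta_t>0$, let $\partial_t\log\rho_t\in L^2(\rho_t)$, and let $a(t),b(t)\ge0$ satisfy
\begin{equation}\label{eq:form}
\langle w,M_{t,-}w\rangle\le a(t)\langle w,\Hh_tw\rangle+b(t)\langle w,w\rangle
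\qquad\text{for } w\perp\sqrt{\rho_t}.
\end{equation}
If the effective gap $\Gamma(s)=(1-|\dot t(s)|a(t_s))\Delta_{t_s}-|\dot t(s)|b(t_s)$ is positive along the schedule, then
\begin{equation}\label{eq:main}
\sqrt{\chi^2(\mu_\tau\|\rho_{t_\tau})}
\le\sqrt{\chi^2(\mu_0\|\rho_0)}\,\exp\Bigl(-\int_0^\tau\Gamma(s)\,ds\Bigr)
+\sup_{s\le\tau}\frac{|\dot t(s)|\,\|\partial_t\log\rho_{t_s}\|_{L^2(\rho_{t_s})}}{\Gamma(s)}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:proofs}. To see the mechanism, call the supremum $K$ and consider the forecast $u_s(x)=\E[\varphi(x_\tau)\mid x_s=x]$ of an observable $\varphi$. Its mean and standard deviation under $\rho_{t_s}$ obey
\begin{equation}\label{eq:two}
|m'|\le K\Gamma\sigma,\qquad \sigma'\ge\Gamma\sigma .
\end{equation}
The mean thus moves at most $K$ times as fast as the standard deviation grows. For a sampler started in equilibrium, $m_0$ is the sampled expectation of $\varphi$ and $m_\tau$ is its target expectation. They differ by at most $K$ standard deviations of $\varphi$, and this statement for all $\varphi$ is the inequality $\sqrt{\chi^2}\le K$. Proposition~\ref{prop:nc} gives the non-conservative version.

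\subsection{Adiabatic Bounds for Diffusion Models}

Suppose now that \eqref{eq:sde} is driven by a learned score $S^\theta_t=\nabla\log\rho^\theta_t$, with law $\mu^\theta_\tau$ and spectral gap $\Delta_{\theta,t}$. Let $t(\tau_T)=T$, and define the terminal score errors by
\[
\epsilon_{\rm score}^2=\tfrac12\|S_T^\theta-S_T\|^2_{L^2(\rho_T)},\qquad
\epsilon_{\theta,\rm score}^2=\tfrac12\|S_T^\theta-S_T\|^2_{L^2(\rho^\theta_T)}.
\]

\begin{theorem}\label{thm:diffusion}
Let $(\rho_t^\theta)$ satisfy the hypotheses of Theorem~\ref{thm:main}, and let $B_\theta$ be the right side of \eqref{eq:main} for this family at $\tau=\tau_T$. Then
\[
\TV(\mu^\theta_{\tau_T},\rho_T)\le\frac{B_\theta}{2}
+\frac1{\sqrt2}\min\biggl\{\frac{\epsilon_{\theta,\rm score}}{\sqrt{\Delta_T}},
\frac{\epsilon_{\rm score}}{\sqrt{\Delta_{\theta,T}}}\biggr\}.
\]
\end{theorem}

This is \cite[Thm.~II.3]{HH} with the last term reduced by a factor $\sqrt2$. The gain comes from a transportation-information inequality of Guillin, L\'eonard, Wu and Yao \cite{GLWY}, whose short proof we include.

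\subsection{Discussion}

Our proof and that of \cite{HH} use the hypotheses through the same coercivity inequality, \eqref{eq:coercive} below. We apply it to a bounded function rather than to the ratio $\mu/\rho$. The one outside input this requires is the classical existence of a bounded solution of the backward equation.

The ingredients have precedents. The closest is the work of Eberle and Marinelli \cite{EM} on backward Feynman--Kac propagators on finite state spaces. Their Theorem~8(i) is an analogue of $\sigma'\ge\Gamma\sigma$, under a weighted Poincar\'e inequality of the type \eqref{eq:form}. Their propagators carry the equilibria exactly into one another, so the mean is constant and there is no lag. Backward equations are also used for entropy bounds on annealing in \cite{He}. Differentiating a function of an evolved observable is the semigroup interpolation method of \cite{BGL}. The first inequality in \eqref{eq:two} is a Cram\'er--Rao speed limit \cite{ItoDechant}, and describing a $\chi^2$ ball by ``mean plus a multiple of the standard deviation'' is standard in robust optimization \cite{DN}. Our contribution is to combine these into one monotone quantity that yields both the conservative and the non-conservative adiabatic theorem.

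\appendix

\section*{Overview of Supplementary Material}

Appendix~\ref{app:prelim} restates the hypotheses for observables and records the chain rule. Appendix~\ref{app:proofs} proves the two theorems and the non-conservative extension. No result of \cite{HH} is used.

\section{Technical Preliminaries}\label{app:prelim}

Fix the final time $\tau$. For $0\le s\le\tau$ write
\[
p_s=\rho_{t_s},\qquad \E_sf=\int fp_s\,dx,\qquad \|f\|_s^2=\E_sf^2,\qquad
g_s=\partial_s\log p_s=\dot t(s)\,\partial_t\log\rho_{t_s}.
\]
The generator of \eqref{eq:sde} is $L_sf=p_s^{-1}\nabla\cdot(p_s\nabla f)$.

\subsection{The Effective Gap}

Integration by parts gives $\langle w,\Hh_tw\rangle=\int|\nabla w-\frac12S_tw|^2dx$. For $w=f\sqrt{p_s}$ this equals $\E_s|\nabla f|^2$, first for $f\in C_c^\infty$ and then by density for $f\in W^{1,2}(p_s)$. Moreover $w\perp\sqrt{p_s}$ means $\E_sf=0$. For such $f$, the inequality $\frac12g_s\ge-\dot t\,M_{t_s,-}$, the form bound and the spectral gap give
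\begin{equation}\label{eq:coercive}
\E_s\bigl[|\nabla f|^2+\tfrac12g_sf^2\bigr]
\ge(1-\dot t\,a)\,\E_s|\nabla f|^2-\dot t\,b\,\E_sf^2
\ge\Gamma(s)\,\E_sf^2 .
\end{equation}
Here $1-\dot t\,a>0$ because $\Gamma>0$. We also note that $\Gamma$ is bounded on $[0,\tau]$. Indeed, $\Gamma(s)\le\Delta_{t_s}\le\E_s|\nabla\psi|^2/\Var_{p_s}\psi$ for any fixed nonzero $\psi\in C_c^\infty$, and this quotient is continuous in $s$.

\subsection{The Backward Equation}

For each $\varphi\in C_c^\infty(\R^d)$ there is a classical solution on $[0,\tau]\times\R^d$ of $\partial_su_s+L_su_s=0$, $u_\tau=\varphi$, such that
\begin{equation}\label{eq:kolmogorov}
|u|\le\|\varphi\|_\infty,\qquad \int\varphi\,d\mu_\tau=\int u_0\,d\mu_0 .
\end{equation}
This standard fact holds for any locally Lipschitz drift. One solves the equation on large balls with zero boundary values and extracts a limit using the maximum principle and local Schauder estimates \cite[Ch.~IV, Thms.~5.2 and 10.1]{LSU}. It\^o's formula gives the identity in \eqref{eq:kolmogorov} for the process killed on leaving each ball, and bounded convergence gives it in the limit.

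The next identity is one integration by parts. Its proof only checks that no boundary term appears at infinity.

\begin{lemma}[Chain rule]\label{lem:chain}
Suppose $\sup_{s\le\tau}\|g_s\|_s<\infty$. Then $u_s\in W^{1,2}(p_s)$ for almost every $s$. For each $F\in C^2(\R)$ the function $\E_sF(u_s)$ is absolutely continuous, and
\begin{equation}\label{eq:chain}
\frac{d}{ds}\,\E_sF(u_s)=\E_s\bigl[F''(u_s)|\nabla u_s|^2+g_sF(u_s)\bigr]\quad\text{a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Take $\zeta=\zeta_n\in C_c^\infty$ with $0\le\zeta\le1$, $|\nabla\zeta|\le1/n$ and $\zeta=1$ on $\{|x|\le n\}$. Since $p\,\partial_su=-\nabla\cdot(p\nabla u)$ and $\partial_sp=gp$,
\begin{equation}\label{eq:cutoff}
\frac{d}{ds}\,\E_s[\zeta^2F(u)]
=\E_s\bigl[\zeta^2\bigl(F''(u)|\nabla u|^2+gF(u)\bigr)+2\zeta F'(u)\nabla\zeta\cdot\nabla u\bigr].
\end{equation}
For $F(u)=u^2$ the right side is at least $\E_s[\zeta^2|\nabla u|^2]-\|\varphi\|_\infty^2(\|g_s\|_s+4)$. Integrating in $s$ and using Fatou's lemma gives $\int_0^\tau\E_s|\nabla u|^2ds<\infty$. For general $F$, the time integral of the last term in \eqref{eq:cutoff} is therefore $O(1/n)$. Dominated convergence now gives the integrated form of \eqref{eq:chain}.
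\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\omega=\sqrt{\chi^2(\mu_0\|\rho_0)}$ and let $K$ be the supremum in \eqref{eq:main}. We may assume that both are finite. Then $\|g_s\|_s\le K\Gamma(s)$ is bounded, so Lemma~\ref{lem:chain} applies. Fix $\varphi\in C_c^\infty$ and set
\[
m_s=\E_su_s,\qquad \sigma_s=\|u_s-m_s\|_s,\qquad R_s=K+\omega\,e^{-\int_0^s\Gamma}.
\]
Taking $F(u)=1,\ u,\ u^2$ in \eqref{eq:chain} gives $\E_sg=0$ and, with $f=u-m$,
\[
m'=\E_s[gf]\ge-K\Gamma\sigma,\qquad
\tfrac12(\sigma^2)'=\E_s\bigl[|\nabla f|^2+\tfrac12gf^2\bigr]\ge\Gamma\sigma^2 ,
\]
by Cauchy--Schwarz and \eqref{eq:coercive}. Thus $\sigma^2$ is nondecreasing and absolutely continuous. Hence so is $\sigma$, and $\sigma'\ge\Gamma\sigma$ almost everywhere, trivially so where $\sigma=0$. Since $R'=\Gamma(K-R)$,
\[
(m+R\sigma)'\ \ge\ -K\Gamma\sigma+\Gamma(K-R)\sigma+R\Gamma\sigma\ =\ 0 .
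\]
By \eqref{eq:kolmogorov}, Cauchy--Schwarz at time $0$, and this monotonicity,
\[
\int\varphi\,d\mu_\tau=\int u_0\,d\mu_0\le m_0+\omega\sigma_0\le m_0+R_0\sigma_0
\le m_\tau+R_\tau\sigma_\tau\le\E_\tau\varphi+R_\tau\|\varphi\|_\tau .
\]
This holds for every $\varphi\in C_c^\infty$, a dense subspace of $L^2(p_\tau)$. By the Riesz representation theorem, $\mu_\tau-p_\tau=hp_\tau$ with $\|h\|_\tau\le R_\tau$, which is \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:diffusion}}

Since $2\TV\le\sqrt{\chi^2}$, Theorem~\ref{thm:main} gives $\TV(\mu^\theta_{\tau_T},\rho^\theta_T)\le B_\theta/2$. Let $p,q$ be the densities $\rho_T,\rho^\theta_T$ in either order, let $\Delta$ be the gap belonging to $p$, and put $c=\int\sqrt{pq}\,dx$. Apply Cauchy--Schwarz to $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$, and then the spectral gap to $\sqrt{q/p}$:
\[
\TV(p,q)^2\le1-c^2=\Var_p\sqrt{q/p}\le\frac1{4\Delta}\int|\nabla\log q-\nabla\log p|^2\,q\,dx .
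\]
For the two orders the right side equals $\epsilon_{\theta,\rm score}^2/(2\Delta_T)$ and $\epsilon_{\rm score}^2/(2\Delta_{\theta,T})$. The triangle inequality completes the proof. \hfill$\square$

\subsection{Non-Conservative Extension}

Let $S_t(x)$ in \eqref{eq:sde} and \eqref{eq:H} now be any $C^1$ vector field. Suppose that $\Hh_t$ is self-adjoint, with lowest eigenvalue $\lambda_t$, a gap $\Delta_t>0$ above it, and normalized ground state $\sqrt{\tilde\rho_t}$, where $\tilde\rho$ is positive and has the smoothness assumed of $\rho$. The quadratic form is still $\int|\nabla w-\frac12S_tw|^2dx$, so $\lambda_t\ge0$. Define
\[
A_t=S_t-\nabla\log\tilde\rho_t,\qquad N_t=\tfrac14|A_t|^2,\qquad
M_{t,-}=\max\{0,-\tfrac12\partial_t\log\tilde\rho_t\}.
\]

\begin{proposition}[Halmos and Hanin {\cite[Thm.~II.2]{HH}}]\label{prop:nc}
Let $\partial_t\log\tilde\rho_t$ and $N_t$ lie in $L^2(\tilde\rho_t)$. For $w\perp\sqrt{\tilde\rho_t}$, assume \eqref{eq:form} and the same bound for $N_t$ with constants $\alpha(t),\beta(t)\ge0$ in place of $a(t),b(t)$. If
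\[
\Gamma=(1-\dot t\,a-\alpha)(\Delta+\lambda)-\dot t\,b-\beta
\]
is positive along the schedule, then
\[
\sqrt{\chi^2(\mu_\tau\|\tilde\rho_{t_\tau})}
\le\sqrt{\chi^2(\mu_0\|\tilde\rho_0)}\,e^{-\int_0^\tau\Gamma}
+\sup_{s\le\tau}\frac{\dot t(s)\,\|\partial_t\log\tilde\rho_{t_s}\|_{L^2(\tilde\rho_{t_s})}
+\frac12\bigl(\Var_{\tilde\rho_{t_s}}|A_{t_s}|^2\bigr)^{1/2}}{\Gamma(s)} .
\]
\end{proposition}

\begin{proof}
Assume that the supremum $K$ is finite. Take $p_s=\tilde\rho_{t_s}$ and redefine
\[
g=\partial_s\log p+2(\lambda-N).
\]
The proof of Theorem~\ref{thm:main} applies unchanged once we check its three inputs.

\emph{The bound $\|g\|_s\le K\Gamma$.} The eigenvalue equation says that $\Hh-\lambda=-\nabla^2+\nabla^2\sqrt p/\sqrt p$, which is the Score Hamiltonian of $\nabla\log p$. Comparing potentials gives
\begin{equation}\label{eq:div}
\nabla\cdot(pA)=2(\lambda-N)p .
\end{equation}
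Testing \eqref{eq:div} against $\zeta_n$ and letting $n\to\infty$ shows that $\lambda=\E_sN$. The triangle inequality then gives $\|g\|_s\le K\Gamma$. The gap $\Delta$ is bounded as before, and $\lambda$ is bounded by the Rayleigh quotient of a fixed test function. So $\Gamma$ and $\E_s|A|\le2\sqrt\lambda$ are bounded on $[0,\tau]$.

\emph{The coercivity inequality \eqref{eq:coercive}.} If $\E_sf=0$ and $w=f\sqrt p$, then $\langle w,\Hh w\rangle=\E_s[|\nabla f|^2+\lambda f^2]\ge(\Delta+\lambda)\E_sf^2$. The two form bounds give
\[
\E_s\bigl[|\nabla f|^2+\tfrac12gf^2\bigr]\ge\langle w,(\Hh-N-\dot t\,M_{t_s,-})w\rangle\ge\Gamma\,\E_sf^2 .
\]

\emph{The chain rule \eqref{eq:chain}.} The generator gains the term $A\cdot\nabla$. By \eqref{eq:div}, this adds to the right side of \eqref{eq:cutoff} the quantity
\[
-\E_s[\zeta^2A\cdot\nabla F(u)]=\E_s\bigl[2(\lambda-N)\zeta^2F(u)\bigr]+2\,\E_s[\zeta F(u)A\cdot\nabla\zeta].
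\]
The first term accounts for the change in $g$, and the second is $O(1/n)$ uniformly in $s$. Lemma~\ref{lem:chain} therefore holds with the new $g$.
\end{proof}

\end{document}
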